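# A Short Proof of the Mixlet Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolaczyk, Ju, and Gopal (2005) segment an image by fitting finite mixtures on the cells of a recursive dyadic partition. Their main theorem bounds the Hellinger risk of the resulting penalized likelihood estimator, assuming a Lipschitz boundary, discretized mixing weights, and known component densities with bounded ratios. We give a short proof of that theorem from first principles. One explicit model dominates the true density, up to a controlled factor, at every point of the sample space, and the risk bound follows by taking a square root and integrating. No oracle inequality, coding theorem, approximation theorem, or Kullback-Leibler divergence is invoked. For $N$ pixels, $\mathcal O(\log N)$ pure classes, and at most polynomially many labels, the proof improves the uniform rate from $(N^{-1}\log^3N)^{1/2}$ to $(N^{-1}\log^2N)^{1/2}$. For a fixed tree of labels, a small variation gives the rate $(N^{-1}\log N)^{1/2}$ without the bounded ratio condition.

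**Index Terms** - Hellinger distance; horizon model; mixture models; penalized likelihood; recursive dyadic partition.

## 1 Introduction

A map of land cover can describe the same ground either by many small regions with specific labels, such as *conifer* and *hardwood*, or by a few large regions with general labels, such as *forest*. The *mixlet* models of Kolaczyk, Ju, and Gopal (2005), hereafter KJG, let the data make this choice through a penalized likelihood. Their Theorem 1 supports the method by bounding its risk on images with two regions separated by a Lipschitz curve, when the class densities are known and have bounded ratios.

The original proof bounds the risk by a Kullback-Leibler divergence and then works through a chain of other distances to control that divergence. We show that the chain is unnecessary. If the true mixing weights are rounded so that none loses more than a small fraction of its value, then the true likelihood can be compared with that of a candidate model for every possible data set. The rest of the proof consists of a count of squares, a one-line induction, and one integration.

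Section 2 defines the estimator and reviews earlier work. Section 3 states the risk bounds, and Section 4 compares the two proofs. The complete arguments are in the appendix, where the proof of the main theorem is Section 5.1.

## 2 Background

### 2.1 Mixlet Models and Model Selection

Divide $[0,1]^2$ into $N=n^2$ square pixels $I_1,\dots,I_N$, where $n\ge2$ is a power of two, and let $\boldsymbol x=(x_1,\dots,x_N)$ be the measurements. A recursive dyadic partition (RDP) is obtained from the unit square by repeatedly splitting a square into its four quarters, never going below the size of a pixel. We call its members *cells*, and write $n(R)$ for the number of pixels in a square $R$.

The labels are the $L_{\mathcal C}$ nodes of a rooted tree, whose $L_D$ leaves are the *pure classes*. The *components* of a label are the leaves at or below it. Each pure class $c$ has a known density $g(\cdot|c)$ with respect to a common measure. For a probability vector $p$ on the pure classes, put $g_p=\sum_c p_c\,g(\cdot|c)$.

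**Definition 1 (Discretized mixlets)** *A model $\mathcal M\in\mathcal M_N^*$ consists of an RDP $\mathcal P$ and, for each $R\in\mathcal P$, a label with $l(R)\le n(R)$ components and a probability vector $\pi(R)$ on those components. The entries of $\pi(R)$ lie in the grid $\{0,\frac1{n-1},\dots,1\}$ of $N^{1/2}$ points. The density of the model is $f_{\mathcal M}(\boldsymbol x)=\prod_i f_{\mathcal M,i}(x_i)$, where $f_{\mathcal M,i}=g_{\pi(R)}$ for $I_i\subseteq R$.*

With their tuning parameter set to $\beta=1/2$, as in their theorem, the penalty of KJG is

$$\mathrm{pen}(\mathcal M)=\sum_{R\in\mathcal P}\Big\{\tfrac43\log2+\log L_{\mathcal C}+[l(R)-1]\log n\Big\},\tag{1}$$

and their estimator is

$$\hat{\mathcal M}=\arg\max_{\mathcal M\in\mathcal M_N^*}\ f_{\mathcal M}(\boldsymbol x)\,e^{-2\,\mathrm{pen}(\mathcal M)}.\tag{2}$$

Ties may be broken by any measurable rule.

### 2.2 Related Literature

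Risk bounds for estimators like (2) go back to Barron and Cover (1991), with refinements by Li (1999) and Zhang (2006). KJG use the version in Kolaczyk and Nowak (2004). The closest later analysis of mixlets is that of Girard (2010), who treats two classes with a heavier penalty and a finer grid. He allows estimated components and replaces bounded ratios by bounded $\chi^2$ divergences. Cohen and Le Pennec (2011) use bracketing entropy to study spatial mixtures with unknown Gaussian components. Both of these papers proceed through a general oracle inequality.

Each device used below has precedents. The last step of our proof is the Barron-Cover argument. Supplying it with a likelihood comparison valid for all data is familiar from the minimum description length literature; see Grünwald (2007) and, for parametric mixture families, Miyamoto, Barron, and Takeuchi (2023). Our rounding is an elementary example of what Compton et al. (2026) call a ratio cover. Refining a partition along a boundary is standard (Donoho 1999) and is done by KJG as well. The recursion that sums the penalties is of the kind used in context-tree weighting (Willems, Shtarkov, and Tjalkens 1995). Our contribution is the pointwise comparison (9) for mixlets, together with the shorter proof and stronger conclusions that it yields.

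## 3 Theoretical Evaluation of $\hat{\mathcal M}$

### 3.1 Horizon Model

Let $h:[0,1]\to\mathbb R$ satisfy $|h(u)-h(v)|\le A|u-v|$. Let $G=\{t\in[0,1]^2:t_2\le h(t_1)\}$, and let $\bar G$ be its complement in the square. A weight function $\pi(t)$ equals one probability vector $p^G$ on $G$ and another, $p^{\bar G}$, on $\bar G$. The measurements are independent, and $x_i$ has density $f_i=g_{\pi(I_i)}$, where $\pi(I_i)$ is the average of this function over $I_i$. Let $\mathcal F$ be the class of joint densities $f=\prod_if_i$ obtained in this way, for a given $A$.

Let $c(G)$ and $c(\bar G)$ be the finest labels whose components contain the supports of $p^G$ and $p^{\bar G}$, respectively. Following KJG, let $L'_{G,\bar G}$ be the total number of components of these two labels. We write $L$ for the number of components of the larger of the two, so that $L\le L'_{G,\bar G}$ and $L\le L_D$.

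With $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$, define

$$d(\mathcal M)=\sum_{i=1}^N H^2(f_i,f_{\mathcal M,i}),\qquad Risk(f,f_{\hat{\mathcal M}})=\frac1N\,E\,d(\hat{\mathcal M}).\tag{3}$$

KJG write $H^2(f,f_{\mathcal M})$ in place of $d(\mathcal M)$. Read literally, as a distance between joint densities, this would make their risk at most $2/N$ for any estimator. We therefore use the pixel-wise loss, as does Girard (2010). Our bounds cover both readings, because

$$H^2(f,f_{\mathcal M})=2-2\prod_i\big[1-\tfrac12H^2(f_i,f_{\mathcal M,i})\big]\le d(\mathcal M).$$

### 3.2 Risk Bounds

**Theorem 1** *Let $\boldsymbol x\sim f\in\mathcal F$, and assume that $g(x|c)\le B\,g(x|c')$ for all $x,c,c'$, with $B<\infty$. Put $\Lambda=L\log N+\log L_{\mathcal C}$. Then*

$$Risk(f,f_{\hat{\mathcal M}})\le\frac{4L+6(A+2)(2+\log B)\sqrt\Lambda}{\sqrt N}.\tag{4}$$

*In particular, if $\log L_{\mathcal C}=\mathcal O(\log N)$, then*

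$$Risk(f,f_{\hat{\mathcal M}})\le L'_{G,\bar G}\times\mathcal O\big((N^{-1}\log N)^{1/2}\big),\tag{5}$$

*and if also $L_D=\mathcal O(\log N)$, then*

$$\sup_{f\in\mathcal F}Risk(f,f_{\hat{\mathcal M}})\le\mathcal O\big((N^{-1}\log^2N)^{1/2}\big).\tag{6}$$

*The implied constants depend only on $A$, $B$, and the constants in the conditions on the tree.*

Three comments relate this statement to that of KJG. First, (5) is their bound for each $f$, and (6) improves their uniform bound by a factor of $(\log N)^{1/2}$.

Second, the condition $\log L_{\mathcal C}=\mathcal O(\log N)$ is implicit in their proof, where the term of the penalty containing $L_{\mathcal C}$ is absorbed in their equation (11). It follows from their hypothesis $L_D=\mathcal O(\log N)$ whenever each coarse label merges at least two finer ones, since then $L_{\mathcal C}<2L_D$. It also follows whenever the depth $D$ of the tree is at most polynomial in $N$, since $L_{\mathcal C}\le(D+1)L_D$. Section 5.3 shows that (5) is false without it. The bound (4) holds for every tree.

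Third, KJG suggest that $L_D=\mathcal O(\log N)$ is needed even for (5). In fact any tree of polynomial size will do.

The bounded ratio condition excludes any two distinct Gaussian densities. Changing one step of the proof removes it, at the price of a factor of order $1+\log L_{\mathcal C}$.

**Theorem 2** *Let $\boldsymbol x\sim f\in\mathcal F$, with arbitrary known component densities. Then (4) holds with $\log B$ replaced by $2+2\log L_{\mathcal C}$. Hence, uniformly over $\mathcal F$, the risk is $\mathcal O((N^{-1}\log N)^{1/2})$ if $L_{\mathcal C}$ is bounded, and $\mathcal O(N^{-1/2}\log N\,\log\log N)$ if $L_{\mathcal C}=\mathcal O(\log N)$.*

## 4 Discussion

Both proofs compare $\hat{\mathcal M}$ with one good model and sum over the others. The proof of KJG imports five results to do so: an oracle inequality, the Kraft inequality for uniquely decodable codes, an $L_1$ approximation bound for RDPs, a quantization scheme, and an inequality of Yang and Barron (1998). It passes from Hellinger risk to Kullback-Leibler divergence, back to Hellinger distance, then to $L_1$ distance between densities, and finally to $L_1$ distance between weight functions.

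Here that whole passage is replaced by two pointwise inequalities, $f_i\le e^{2L/n}f_{\mathcal M_0,i}$ away from the boundary and $f_i\le Bf_{\mathcal M_0,i}$ near it. Only two weight vectors are rounded, and no weight function is approximated. The code is replaced by the fact that $0.4+(1/2)^4<1/2$. Since the comparison of likelihoods is deterministic, the only probability to be estimated is that of selecting a given model.

A pointwise comparison also allows the competing model to be chosen after the data are seen. This is the source of Theorem 2, and it is not available from an oracle inequality with a fixed competitor. Our results, like the original, concern known components and discretized weights. We make no claim that their logarithmic factors are optimal.

## 5 Appendix

### 5.1 Proof of Theorem 1

The risk is at most $2$, so (4) is trivial unless $L\le n/2$ and $\Lambda\le n^2$. Assume both. Let $s$ be the least power of two with $s^2\ge\Lambda$, so that $s\le n$ and $s<2\sqrt\Lambda$. A cell at least $s$ pixels wide may carry any label with at most $L$ components, because $L\le\Lambda\le s^2$. Its term in (1) is then at most $(L+1)\log n+\log L_{\mathcal C}\le\Lambda\le s^2$.

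**Step 1: One model dominates $f$.** Let $p$ be $p^G$ or $p^{\bar G}$. It has at most $L$ nonzero entries, so the integers $\lceil(n-L)p_c\rceil$ sum to less than $n$. Increase a nonzero one, if necessary, until the sum is $n-1$, and divide by $n-1$. The result is a probability vector $q$ on the grid, with the same support as $p$, such that $q_c\ge(1-L/n)p_c$ for all $c$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$,

$$g_p\le e^{2L/n}g_q.\tag{7}$$

Call a dyadic square *crossed* if its interior meets the graph of $h$. Starting from $[0,1]^2$, keep splitting every crossed square that is more than $s$ pixels wide. Over an interval of length $2^{-j}$ the function $h$ varies by at most $A2^{-j}$, so each of the $2^j$ columns of squares of side $2^{-j}$ contains at most $A+2$ crossed squares. Each split adds three cells, so the final number of cells is

$$m\le1+3(A+2)\sum_{j\ge0:\ 2^j<n/s}2^j\le3(A+2)\,n/s.\tag{8}$$

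Define a model $\mathcal M_0$ on this partition as follows. The interior of an uncrossed cell lies in $G$ or in $\bar G$. Give the cell the label $c(G)$ or $c(\bar G)$ accordingly, with the corresponding rounded weights. By (7), $f_i\le e^{2L/n}f_{\mathcal M_0,i}$ on its pixels. Give each crossed cell any pure class. Such a cell has exactly $s^2$ pixels, and $f_i\le Bf_{\mathcal M_0,i}$ on each of them.

Every cell is at least $s$ pixels wide, so $\mathcal M_0\in\mathcal M_N^*$ and $\mathrm{pen}(\mathcal M_0)\le ms^2$. Multiplying over pixels gives $f\le e^{2Ln}B^{ms^2}f_{\mathcal M_0}$. Therefore, for every $\boldsymbol x$,

$$f(\boldsymbol x)\le e^T\max_{\mathcal M\in\mathcal M_N^*}f_{\mathcal M}(\boldsymbol x)\,e^{-2\,\mathrm{pen}(\mathcal M)},\qquad T=2Ln+(2+\log B)\,ms^2.\tag{9}$$

**Step 2: The penalties are summable.** Let $Z_j$ be the sum of $e^{-\mathrm{pen}}$ over all ways to partition, label, and weight a square $2^j$ pixels wide, with each cell charged as in (1). A label with $l$ components has at most $n^{l-1}$ weight vectors, and there are $L_{\mathcal C}$ labels. The choices that leave the square unsplit therefore contribute at most $2^{-4/3}<0.4$. Every other choice consists of one choice for each quarter. Thus $Z_0\le0.4$ and $Z_j\le0.4+Z_{j-1}^4$, and by induction $Z_j\le1/2$. In particular,

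$$\sum_{\mathcal M\in\mathcal M_N^*}e^{-\mathrm{pen}(\mathcal M)}\le1.\tag{10}$$

**Step 3: Distant models are rarely selected.** Fix $\mathcal M$. On the set where $\hat{\mathcal M}=\mathcal M$, inequality (9) reads $f\le e^{T-2\,\mathrm{pen}(\mathcal M)}f_{\mathcal M}$. Take square roots, multiply by $\sqrt f$, and integrate over that set:

$$\Pr(\hat{\mathcal M}=\mathcal M)\le e^{T/2-\mathrm{pen}(\mathcal M)}\int\sqrt{ff_{\mathcal M}}\le e^{T/2-\mathrm{pen}(\mathcal M)-d(\mathcal M)/2}.$$

The last inequality holds because $\int\sqrt{ff_{\mathcal M}}=\prod_i[1-\frac12H^2(f_i,f_{\mathcal M,i})]$ and $1-u\le e^{-u}$. Multiply by $e^{d(\mathcal M)/2}$ and sum over $\mathcal M$. By (10), $E\,e^{d(\hat{\mathcal M})/2}\le e^{T/2}$, and Jensen's inequality gives $E\,d(\hat{\mathcal M})\le T$.

By (8), $ms^2\le6(A+2)n\sqrt\Lambda$, so division by $N=n^2$ proves (4). If $\log L_{\mathcal C}=\mathcal O(\log N)$, the numerator of (4) is $\mathcal O(L+\sqrt{L\log N})$. Then $1\le L\le L'_{G,\bar G}$ gives (5), and $L\le L_D=\mathcal O(\log N)$ gives (6). $\square$

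### 5.2 Proof of Theorem 2

The constant $B$ was used only on the crossed cells in Step 1. Fix $\boldsymbol x$, and modify $\mathcal M_0$ by splitting these cells into single pixels. Give each such pixel $I_i$ a pure class $c$ that maximizes $g(x_i|c)$. The resulting model belongs to $\mathcal M_N^*$.

A mixture cannot exceed its largest component, so $f_i(x_i)\le g(x_i|c)$ on these pixels, and the factor $B^{ms^2}$ disappears. There are at most $ms^2$ new cells, and each adds $\frac83\log2+2\log L_{\mathcal C}\le2+2\log L_{\mathcal C}$ to twice the penalty. Hence (9) holds at $\boldsymbol x$ with $2+2\log L_{\mathcal C}$ in place of $\log B$. The new value of $T$ does not depend on $\boldsymbol x$, so Steps 2 and 3 apply unchanged. The stated rates follow from $L\le L_{\mathcal C}$. $\square$

### 5.3 Remarks on the Grid and the Tree

The proofs above do not depend on these remarks.

*The grid.* KJG describe their discretization both as having $N^{1/2}$ points and as having accuracy $N^{-1/2}$. Both theorems also hold for the grid $\{0,1/n,\dots,1\}$. In Step 1, raise the sum to $n$ and divide by $n$. In Step 2, the number of weight vectors becomes

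$$\prod_{k=1}^{l-1}\frac{n+k}{k}\le(1+1/n)\,n^{l-1}.$$

For $n\ge16$ the induction still works, since $0.4\cdot\frac{17}{16}+\frac1{16}<\frac12$. For $n\le8$ the right side of (4) exceeds $2$.

*The tree.* Fix two pure classes whose densities are at squared Hellinger distance $\eta>0$. Assume the ratio condition, and suppose that $L_{\mathcal C}>B$. Replacing all cells inside a split square $Q$ by one pure cell lowers twice the penalty by at least $6\log L_{\mathcal C}$, and lowers the log-likelihood by at most $n(Q)\log B$. Almost surely, then, every square split by $\hat{\mathcal M}$ has $n(Q)\ge6\log L_{\mathcal C}/\log B$. Every selected cell is therefore at least $w$ pixels wide, where $w\ge2$ is the least power of two with $w^2\ge\min\{N,\log L_{\mathcal C}/\log B\}$.

Take $h\equiv w/(2n)$, with one of the two pure classes on each side. This line bisects each square in the bottom row of squares $w$ pixels wide, and on each of these the fitted weights are constant. The triangle inequality for $H$ gives $d(\hat{\mathcal M})\ge nw\eta/4$. The risk is thus at least a constant multiple of $\min\{1,(N^{-1}\log L_{\mathcal C})^{1/2}\}$, while $L'_{G,\bar G}=2$. So, for the loss (3), the bound (5) cannot hold with a constant uniform in $f$ unless $\log L_{\mathcal C}=\mathcal O(\log N)$.

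## References

Barron, A.R. and Cover, T.M. (1991), "Minimum complexity density estimation," *IEEE Transactions on Information Theory,* 37, 1034-1054.

Cohen, S.X. and Le Pennec, E. (2011), "Conditional density estimation by penalized likelihood model selection and applications," arXiv:1103.2021.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026), "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142.

Donoho, D.L. (1999), "Wedgelets: nearly minimax estimation of edges," *Annals of Statistics,* 27, 859-897.

Girard, R. (2010), "Plugin procedure in segmentation and application to hyperspectral image segmentation," arXiv:1002.3744.

Grünwald, P.D. (2007), *The Minimum Description Length Principle.* Cambridge, MA: MIT Press.

Kolaczyk, E.D., Ju, J., and Gopal, S. (2005), "Multiscale, multigranular statistical image segmentation," *Journal of the American Statistical Association,* 100, 1358-1369.

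Kolaczyk, E.D. and Nowak, R.D. (2004), "Multiscale likelihood analysis and complexity penalized estimation," *Annals of Statistics,* 32, 500-527.

Li, J.Q. (1999), *Estimation of Mixture Models.* Ph.D. thesis, Yale University.

Miyamoto, K., Barron, A.R., and Takeuchi, J. (2023), "Improved MDL estimators using fiber bundle of local exponential families for non-exponential families," arXiv:2311.03852.

Willems, F.M.J., Shtarkov, Y.M., and Tjalkens, T.J. (1995), "The context-tree weighting method: basic properties," *IEEE Transactions on Information Theory,* 41, 653-664.

Yang, Y. and Barron, A. (1998), "An asymptotic property of model selection criteria," *IEEE Transactions on Information Theory,* 44, 95-116.

Zhang, T. (2006), "From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation," *Annals of Statistics,* 34, 2180-2210.
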